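# The Approximation Threshold of Revenue Maximization in Inter-Datacenter Networks under Relaxed Price Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the general revenue maximization problem of Zheng, Srikant and Chen. Users have fixed routes in an uncapacitated network, and each pays a unit price in $[1,\bar p]$ that lies between the maximum and the sum of the link prices on her route. Zheng et al. obtained the approximation ratio $(1+\epsilon)\bar\beta/\underline\beta$ when all demands lie between $\underline\beta D$ and $\bar\beta D$ for one function $D$. We replace $\bar\beta/\underline\beta$ by a scale-invariant parameter $\kappa\le\bar\beta/\underline\beta$, and give a deterministic polynomial-time scheme with the same information complexity and ratio**

$$(1+\epsilon)\min\Big\{\kappa,\ (1+o(1))\frac{\kappa H}{\kappa+H-1}\Big\},\qquad H=\frac{\ln\bar p}{\ln\ln\bar p},$$

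**where $o(1)\to0$ as $\bar p\to\infty$, uniformly in $\kappa$. With no similarity assumption, the ratio is $(1+\epsilon)(1+o(1))H$, whereas uniform pricing can lose $\Omega(\ln\bar p)$. We then prove that, unless P = NP, the ratio $\kappa H/(\kappa+H-1)$ is optimal up to a factor $1+o(1)$, for every $\kappa$. If revenue is concave in the data rate, the ratio further improves to $(1+\epsilon)(2+4\ln\kappa)$.**

## I. Introduction

Cloud providers sell bandwidth between their data centers to customers with very different needs. A provider would like to tailor its prices to these needs, but the prices of overlapping routes must be consistent. A route should cost at least as much as each of its links, and at most as much as all its links bought separately.

Zheng, Srikant and Chen [1] formalized these two requirements as a *relaxed price constraint*, and asked for the maximum revenue subject to it. Their main result [1, Theorems 5 and 6] concerns general networks. If $\underline\beta D\le D_i\le\bar\beta D$ for every user's demand $D_i$, then one uniform price is a $(1+\epsilon)\bar\beta/\underline\beta$-approximation. For arbitrary demands they give a polynomial-time scheme with ratio $\bar p$, the largest allowed price. A standard argument [2]–[4] lowers the latter to $(1+\epsilon)(1+\ln\bar p)$. We know of no better bound for general networks than the minimum of these two.

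In this paper, we determine the best polynomial-time ratio asymptotically. The improvement comes from the slack in the constraint. If all links have one price, a route with at least $L$ links may be priced anywhere in a range of multiplicative width $L$. Routes with fewer links can be handled by isolating one link on each. Balancing the two cases saves a factor $\ln\ln\bar p$, and no efficient scheme can save more.

Write $H=\ln\bar p/\ln\ln\bar p$ and $\Phi(\kappa,x)=\kappa x/(\kappa+x-1)$. Our contributions, all for fixed routes and links without capacities, are the following.

- We measure the dissimilarity of users by a parameter $\kappa\le\bar\beta/\underline\beta$ that ignores the sizes of their demands. Uniform pricing has ratio $(1+\epsilon)\kappa$. If each user's revenue is concave in her data rate, it has ratio $(1+\epsilon)(2+4\ln\kappa)$ (Theorem 1).
- Our main result is a deterministic polynomial-time scheme with ratio $(1+\epsilon)\min\{\kappa,(1+o(1))\Phi(\kappa,H)\}$ in every network (Theorem 2). This is never worse than the ratio in [1], and it is at most $(1+\epsilon)(1+o(1))H$ for arbitrary demands.
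- Unless P = NP, no polynomial-time scheme has ratio below $(1-o(1))\Phi(\kappa,H)$, even under the assumption of [1] with $\bar\beta/\underline\beta\le\kappa$ (Theorem 3). In particular, without further assumptions, the ratio of [1] cannot be improved as a function of $\bar\beta/\underline\beta$ alone.
- We extend the scheme to multiple time slots. We also treat the stricter problem in which no user may pay less than a user on a sub-path of her route, and obtain the ratio $(1+\epsilon)\min\{\kappa,(1+o(1))H\}$ for it (Theorem 4).

The gain over uniform pricing is asymptotic in $\bar p$. Our scheme satisfies the constraint imposed in [1], but, unlike uniform pricing, it need not deter a user from splitting her route into multi-link pieces.

## II. Related Work

A single price gives a logarithmic approximation in many models, including item pricing [2], [3], personalized pricing [4] and arbitrage-free query pricing [5]. Bergemann *et al.* [6] showed that a uniform price earns half of the discriminatory profit when profits are concave in the price on a common support. They also showed that it can be arbitrarily poor for regular demands. Theorem 1 bounds this loss by $O(1+\ln\kappa)$.

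For additive item prices, Balcan and Blum [7] gave an $O(L)$-approximation for bundles of size at most $L$. Our short-route scheme is their isolation idea, adapted to elastic demands. Gamzu and Segev [8] obtained an $O(\log|E|/\log\log|E|)$-approximation for additive prices on trees. Both their feasible set and their parameter differ from ours.

Hardness of additive pricing was studied by Chalermsook *et al.* [9], [10] and Lee [11]. From that line of work we take the idea of encoding labels as widely separated budgets. Fiat and Wingarten [12] proved APX-hardness for the related problem of multi envy-free pricing. Our reduction follows the long-code framework of Khot *et al.* [13]. It decodes 2-to-1 constraints as Dinur *et al.* [14] do, and bounds a conditional expectation by a noise operator as Mossel [15] does. The new part is a test that separates $h$ price levels with nearly perfect completeness while using routes of length only $h^{1+o(1)}$. This length determines the leading constant.

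## III. Preliminaries

### A. System Model

**Network and Users:** The model is that of [1], with a single time slot until Section VI. The network is a graph $G=(V,E)$. Each user $i\in\mathcal N=\{1,\dots,N\}$ has a fixed route $r_i$, viewed as a nonempty set of links. Her utility $u_i$ is increasing, strictly concave and differentiable.

**Demand:** At unit price $p$, user $i$ buys the rate $D_i(p)$ that maximizes $u_i(x)-px$. We assume that it is finite for $p\ge1$. It is then continuous and non-increasing in $p$. We write $R_i(p)=pD_i(p)$. The provider learns demands only by quoting prices, and the *information complexity* is the number of quotes.

**Similarity:** The main result of [1] needs the following assumption.

**Assumption 1** ([1, Assumption 3]). *There are a function $D$ and constants $\bar\beta\ge\underline\beta>0$ such that $\underline\beta D(p)\le D_i(p)\le\bar\beta D(p)$ for all $i$ and all $p\in[1,\bar p]$.*

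We use a pairwise notion instead.

**Definition 1 (Dissimilarity).** *The dissimilarity $\kappa$ is the least number, at least 1, such that*
$$D_i(p)D_j(q)\le\kappa^2D_i(q)D_j(p)\quad\text{for all } i,j\in\mathcal N,\ p,q\in[1,\bar p].\tag{1}$$
*If there is no such number, $\kappa=\infty$.*

Assumption 1 implies $\kappa\le\bar\beta/\underline\beta$. Rescaling a user's demand does not change $\kappa$. For example, the utilities $w_i\sqrt x$ have $\kappa=1$, while $\bar\beta/\underline\beta$ can be arbitrarily large.

### B. Problem Formulation

The provider chooses link prices $p_e\ge0$ and user prices $p_i$.

**Problem:** *General Revenue Maximization* [1]
**Objective:** Maximize $\sum_{i\in\mathcal N}R_i(p_i)$
**Subject to:**
$$\max_{e\in r_i}p_e\le p_i\le\sum_{e\in r_i}p_e,\qquad 1\le p_i\le\bar p,\qquad\forall i\in\mathcal N.\tag{2}$$

Raising a link price that is below 1 to 1 preserves (2), so we assume $p_e\ge1$. A scheme has *approximation ratio* $\alpha$ if its revenue $ALG$ always satisfies $OPT\le\alpha\cdot ALG$, where $OPT$ is the optimal revenue.

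For $\kappa\in[1,\infty]$ and $x\ge1$, the function $\Phi$ is given by
$$\frac1{\Phi(\kappa,x)}=\frac1\kappa+\Big(1-\frac1\kappa\Big)\frac1x .$$
It is non-decreasing in both arguments, and
$$\tfrac12\min\{\kappa,x\}\le\Phi(\kappa,x)\le\min\{\kappa,x\},\qquad \Phi(\kappa,cx)\le c\,\Phi(\kappa,x)\ \text{ for }c\ge1.\tag{3}$$
Every $o(1)$ term depends only on $\bar p$ and tends to 0 as $\bar p\to\infty$.

## IV. Pricing Schemes for a Single Time Slot

Fix $\epsilon\in(0,1]$. As in [1], let $\mathcal P$ be the set of powers of $1+\epsilon$ in $[1,\bar p]$, and let $K=|\mathcal P|$. We quote each price in $\mathcal P$ to each user, and make no other queries. For $p\in[1,\bar p]$, let $\hat p$ be the largest element of $\mathcal P$ not exceeding $p$. Since demands are non-increasing,
$$R_i(\hat p)\ge\frac{p\,D_i(p')}{1+\epsilon}\qquad\text{whenever }1\le p\le p'\le\bar p.\tag{4}$$

Fix an optimal solution $(p_e^*,p_i^*)$ and an integer $L\ge2$. Call user $i$ *long* if $|r_i|\ge L$, and *short* otherwise. Write $OPT=OPT_{\rm long}+OPT_{\rm short}$ accordingly.

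### A. Uniform Pricing

Uniform pricing gives all links and all users the same price, chosen as the best one in $\mathcal P$. The next lemma will serve both for this scheme and for long routes.

**Lemma 1.** *Let a nonempty set of users be partitioned into at most $J$ groups, and write $i\sim j$ if $i$ and $j$ are in the same group. Give each user a price $q_i\in[1,\bar p]$, and put $w_i=R_i(q_i)$ and $W=\sum_iw_i$. Then some user $j$ satisfies*
$$F_j:=\sum_{i\sim j}w_i+\sum_{i\not\sim j}R_i(q_j)\ \ge\ \frac W{\Phi(\kappa,J)}.$$

*Proof.* Assume $W>0$. By the AM–GM inequality and (1),
$$w_jR_i(q_j)+w_iR_j(q_i)\ge2\sqrt{w_iw_jR_i(q_j)R_j(q_i)}\ge2w_iw_j/\kappa .$$
Let $W_g$ be the sum of $w_i$ over group $g$. Summing over pairs of users gives
$$\sum_jw_jF_j\ge\frac{W^2}\kappa+\Big(1-\frac1\kappa\Big)\sum_gW_g^2\ge\frac{W^2}{\Phi(\kappa,J)},$$
because $\sum_gW_g^2\ge W^2/J$. The left side is at most $W\max_jF_j$. □

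Call user $i$ *regular* if $xu_i'(x)$ is concave on the interval of positive rates that she demands at prices in $[1,\bar p]$.

**Theorem 1.** *Uniform pricing has approximation ratio $(1+\epsilon)\kappa$. If all users are regular, it also has ratio $(1+\epsilon)(2+4\ln\kappa)$.*

*Proof.* Apply Lemma 1 with singleton groups and $q_i=\hat p_i^*$. Then $F_j$ is the revenue of the uniform price $q_j$. By (4), $W\ge OPT/(1+\epsilon)$, and by (3), $\Phi(\kappa,N)\le\kappa$. This proves the first claim.

For the second, discard the users with $D_i(1)=0$. Let $q_i$ now maximize $R_i$ on $[1,\bar p]$. Put $R_i^*=R_i(q_i)$ and $t_i=R_i^*/D_i(1)$, so that $1\le t_i\le q_i$. Inequality (1) at the prices $q_i$ and $1$ gives $t_i\le\kappa^2t_j$ for all $i,j$.

For $p\in[1,t_i]$, the rate $x=D_i(p)$ lies between $D_i(q_i)$ and $D_i(1)$. Concavity and non-negativity of revenue give $px\ge R_i^*(1-x/D_i(1))$. Hence $x\ge R_i^*/(p+t_i)$, and $R_i(p)\ge R_i^*p/(2t_i)$.

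We finish with the standard averaging argument. Let $a=\min_it_i$, let $b=\max_it_i$, and let $U$ be the best revenue of a uniform price in $[1,\bar p]$. Then
$$\Big(1+\ln\frac ba\Big)U\ge\sum_i\Big(R_i(a)+\int_a^{t_i}\frac{R_i(p)}p\,dp\Big)\ge\sum_i\frac{R_i^*}2\ge\frac{OPT}2.$$
Now use $b/a\le\kappa^2$ and (4). □

### B. Long-Route Case

Let $J=\lfloor\log_L\bar p\rfloor+1$. Split $\mathcal P$ into the *windows* $\mathcal P_s=\mathcal P\cap[L^{s-1},L^s)$, for $s=1,\dots,J$. *Window pricing* tries every nonempty window and keeps the best outcome.

- Step 1: Give every link and every short user the price $\min\mathcal P_s$.
- Step 2: Give each long user $i$ the price in $\mathcal P_s$ that maximizes $R_i$.

**Lemma 2.** *Window pricing is feasible and earns at least $OPT_{\rm long}/\big((1+\epsilon)\Phi(\kappa,J)\big)$.*

*Proof.* A long user has $\min\mathcal P_s\le p_i<L^s\le|r_i|\min\mathcal P_s$, so (2) holds for her. It clearly holds for short users.

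Apply Lemma 1 to the long users, with $q_i=\hat p_i^*$, grouping them by the window containing $q_i$. In the window containing $q_j$, Step 2 may offer $q_i$ to each $i\sim j$ and $q_j$ to every other long user. So this window earns at least $F_j$. By (4), $W\ge OPT_{\rm long}/(1+\epsilon)$. □

### C. Short-Route Case

We derandomize the isolation idea of [7]. Number the links from 0, and take the least prime $P\ge\max\{|E|,2L\}$. Consider the colorings $e\mapsto((ae+b)\bmod P)\bmod 2L$, for $1\le a<P$ and $0\le b<P$. Any two distinct links get the same color in at most a $1/(2L)$ fraction of these colorings [16].

Given a coloring, let $\mathcal N_e$ be the set of short users whose route contains $e$ and no other link of the same color. *Isolation pricing* tries every coloring and every color, and keeps the best outcome.

- Step 1: Give each link $e$ of the chosen color a price in $\mathcal P$ that maximizes $\sum_{i\in\mathcal N_e}R_i(p)$. Give all other links the price 1.
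- Step 2: Charge each user the largest link price on her route.

**Lemma 3.** *Isolation pricing is feasible and earns at least $OPT_{\rm short}/\big(4L(1+\epsilon)\big)$.*

*Proof.* Feasibility is immediate. For links $e$ of the chosen color, the sets $\mathcal N_e$ are disjoint, and the users in $\mathcal N_e$ pay exactly $p_e$. Step 1 may choose $\hat p_e^*$, and $p_e^*\le p_i^*$ whenever $e\in r_i$. By (4), the revenues of the $2L$ colors therefore add up to at least
$$\frac1{1+\epsilon}\sum_{i\text{ short}}\ \sum_{e\in r_i}\mathbf 1[i\in\mathcal N_e]\;p_e^*D_i(p_i^*).$$
For a random coloring, each indicator equals 1 with probability at least $1-(|r_i|-1)/(2L)\ge1/2$. Since $\sum_{e\in r_i}p_e^*\ge p_i^*$, the expectation is at least $OPT_{\rm short}/(2(1+\epsilon))$. Some coloring attains this value, and its best color earns at least a $1/(2L)$ share. □

### D. General Network Case

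The *combined scheme* returns the best of uniform, window and isolation pricing. It does not need to know $\kappa$.

**Theorem 2.** *For every network and every integer $L\ge2$, the combined scheme has approximation ratio*
$$(1+\epsilon)\min\big\{\kappa,\ 4L+\Phi(\kappa,\lfloor\log_L\bar p\rfloor+1)\big\}.$$
*It is deterministic, has information complexity $NK$, and runs in time polynomial in $N,|E|,K,L$. For large $\bar p$ and $L=\lceil H/\ln^2H\rceil$, the ratio is at most*
$$(1+\epsilon)\min\{\kappa,\ (1+o(1))\Phi(\kappa,H)\},$$
*uniformly in $\kappa\in[1,\infty]$.*

*Proof.* The first bound follows from Theorem 1 and from adding the bounds of Lemmas 2 and 3. There are polynomially many candidate solutions. All their prices lie in $\mathcal P$, so the $NK$ answers determine their revenues.

For the stated $L$, we have $\ln L=(1-o(1))\ln\ln\bar p$, and hence $J=(1+o(1))H$. If $\kappa\le H/\ln H$, then
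$$\kappa=\Big(1+\frac{\kappa-1}H\Big)\Phi(\kappa,H)\le\Big(1+\frac1{\ln H}\Big)\Phi(\kappa,H).$$
Otherwise (3) gives $\Phi(\kappa,H)\ge H/(2\ln H)$, so $4L=O(1/\ln H)\,\Phi(\kappa,H)$. Also by (3), $\Phi(\kappa,J)\le(1+o(1))\Phi(\kappa,H)$. □

## V. Hardness of Approximation

We now show that Theorem 2 is asymptotically optimal. We first prove a gap for an assignment problem, and then turn assignments into prices. Write $[n]=\{1,\dots,n\}$.

### A. Two Known Results

A *2-to-1 game* has vertex sets $\mathcal U$ and $\mathcal W$, with label sets $[m]$ and $[M]$ respectively. It also has a probability distribution on triples $(u,w,\pi)$, where $u\in\mathcal U$, $w\in\mathcal W$, and $\pi:[M]\to[m]$ takes each value at most twice. A labeling $\varphi$ satisfies a triple if $\pi(\varphi(w))=\varphi(u)$. The *value* of the game is the largest probability of satisfying a random triple.

**Fact 1** ([17]–[19]; see also [20, Theorem 2.1]). *For every $\delta>0$ there are $m,M$ for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$.*

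For a function $g$ on a finite product probability space, let $g=\sum_Sg_S$ be its orthogonal (Efron–Stein) decomposition. Put
$$\mathrm{Inf}_a^{\le d}(g)=\sum_{S\ni a,\,|S|\le d}\|g_S\|_2^2 .$$
This is a convex function of $g$. If $g$ takes values in $[0,1]$, each such influence is at most 1, and they add up to at most $d$.

**Fact 2** ([21, Theorem 4.4]). *For every finite probability space $\Lambda$, every $\sigma\in(0,1)$ and every $\xi>0$, there are $d,\tau>0$ with the following property, for all $m$. If $g:\Lambda^m\to[0,1]$ has mean $\mu$ and $\mathrm{Inf}^{\le d}_a(g)\le\tau$ for all $a$, then*
$$\sum_S\sigma^{|S|}\|g_S\|_2^2\le\mu^{2/(1+\sigma)}+\xi^2 .$$

The cited theorem has the Gaussian noise stability of a half-line of measure $\mu$ as its main term. By hypercontractivity, that term is at most $\mu^{2/(1+\sigma)}$.

### B. Level Assignment

Let $h$ be a large integer, the number of levels. Put
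$$k=\lceil2\log_2h\rceil,\quad \gamma=\frac1{2hk^{10}},\quad \ell=2hk^{11},\quad \eta=k^{-2},\quad \zeta=k^{-3},\quad \sigma=k^{-8},\quad \xi=h^{-3}.$$
All constants in $O(\cdot)$ below are absolute.

Let $\Omega=\{0,\dots,h\}$ carry the measure $\nu$ that gives mass $\gamma$ to each nonzero element. Let $\Lambda=\Omega^2$ carry $\nu^2$. Take $d,\tau$ from Fact 2; they depend only on $h$. Call $g$ *flat* if $\mathrm{Inf}_a^{\le d}(g)\le\tau$ for all $a$.

For $j\in[h]$, define a distribution $C_j$ on pairs $(y,\theta)\in\Lambda\times\{0,1\}$. Draw $y\sim\nu^2$. If an entry of $y$ exceeds $j$, set $\theta=1$. Otherwise set $\theta=1$ with probability $\eta$. An entry exceeds $j$ with probability $\phi\le2h\gamma=k^{-10}$. This gives three properties.

- **(C1)** $\eta\le\Pr[\theta=1]\le2\eta$.
- **(C2)** Given $\theta=0$, each entry of $y$ is at most $j$, and equals $j$ with probability at least $\gamma$.
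- **(C3)** $\mathrm{Var}(\mathbb E[\theta\mid y])\le\sigma\,\mathrm{Var}(\theta)$. Indeed, $\mathrm{Var}(\mathbb E[\theta\mid y])=(1-\eta)^2\phi(1-\phi)$, while $\mathrm{Var}(\theta)\ge\eta(1-\phi)(1-\eta)$ and $\phi/\eta\le\sigma$.

For $g:\Lambda^m\to[0,1]$ and $\theta\in\{0,1\}^m$, let $\mathsf T_jg(\theta)=\mathbb E[g(y)\mid\theta]$ under the product distribution $C_j^m$. Conditioning on $\theta$ changes the mean of a flat function only slightly, in relative terms.

**Lemma 4.** *If $g$ is flat and has mean $\mu$, then $\mathbb E|\mathsf T_jg-\mu|\le\zeta\mu+\xi$.*

*Proof.* If $\mu\le\xi/2$, the left side is at most $2\mu\le\xi$. Assume $\mu>\xi/2$.

Let $\chi$ be a single bit $\theta$ normalized to mean 0 and variance 1, and let $\psi(y)=\mathbb E[\chi\mid y]$. Then $\mathbb E\psi=0$, and $\mathbb E\psi^2\le\sigma$ by (C3). The products $\prod_{a\in S}\chi(\theta_a)$ form an orthonormal basis. The coefficient of $\mathsf T_jg$ at $S$ is
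$$\mathbb E\Big[g\prod_{a\in S}\psi(y_a)\Big]=\mathbb E\Big[g_S\prod_{a\in S}\psi(y_a)\Big].$$
By Cauchy–Schwarz, its square is at most $\sigma^{|S|}\|g_S\|_2^2$. Fact 2 now gives
$$\mathrm{Var}(\mathsf T_jg)\le\mu^2(\mu^{-2\sigma}-1)+\xi^2 .$$
Finally, $\mu^{-2\sigma}\le(2h^3)^{2\sigma}=1+O(k^{-7})\le1+\zeta^2$ for large $h$. Take square roots. □

An instance of *level assignment* is a finite set $X$ and a distribution on constraints $(j;x_1,\dots,x_\ell)\in[h]\times X^\ell$. An *assignment* $\lambda$ consists of maps $\lambda_1,\dots,\lambda_\ell:X\to\mathbb Z$. It satisfies a constraint if $\max_t\lambda_t(x_t)=j$. Its value is the probability that it satisfies a random constraint.

**Lemma 5.** *For every sufficiently large fixed $h$, it is NP-hard to distinguish the following two cases.*

- *YES: some assignment with values in $\Omega$ has value at least $1-O(1/k)$.*
- *NO: every assignment has value at most $(1+O(1/k))/h$.*

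*Proof.* Take a game from Fact 1 with $\delta=\min\{1/(\ell k),\ \tau^2/(64h^3\ell d)\}$. For each triple, fix an injection $\iota:[M]\to[m]\times\{1,2\}$ whose first component is $\pi$. For $y\in\Lambda^m$, let $y\circ\iota\in\Omega^M$ list the entries of $y$ at the positions $\iota(1),\dots,\iota(M)$. If $y$ has the product distribution, then $y\circ\iota\sim\nu^M$.

Set $X=\mathcal W\times\Omega^M$, and draw a constraint as follows.

1. Draw $j$ uniformly from $[h]$, and draw $u$ from its marginal distribution in the game.
2. Draw $\theta^1,\dots,\theta^k\in\{0,1\}^m$ independently from the $\theta$-marginal of $C_j^m$.
3. Independently for each $t\in[\ell]$, do the following. Draw $s\in[k]$ uniformly, and draw a triple $(u,w_t,\pi_t)$ conditioned on $u$. Draw $y^t$ from $C_j^m$ conditioned on $\theta=\theta^s$. Set $x_t=(w_t,\ y^t\circ\iota_t)$.

Since $h,m,M$ are constants, this distribution can be listed in polynomial time.

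**Completeness.** Let $\varphi$ satisfy a random triple with probability at least $1-\delta$. Set $\lambda_t(w,z)=z_{\varphi(w)}$ for all $t$. By (C1), with probability at least $1-\ell\delta-2\eta k$, all $\ell$ triples are satisfied and $\theta^s_{\varphi(u)}=0$ for all $s$.

Fix such an outcome of everything except the $y^t$. Then $\lambda_t(x_t)$ is an entry of $y^t_{\varphi(u)}$. By (C2), these independent values are at most $j$, and each equals $j$ with probability at least $\gamma$. All of them miss $j$ with probability at most $e^{-\gamma\ell}=e^{-k}$. So the value is $1-O(1/k)$.

**Soundness.** Suppose that the game has value at most $\delta$, and fix $\lambda$. Let $I$ range over the $2h$ sets $\{j\}$ and $(j,\infty)$, for $j\in[h]$. Define
$$f^w_{t,I}(z)=\mathbf 1[\lambda_t(w,z)\in I],\qquad g^u_{t,I}(y)=\mathbb E_{(w,\pi)\mid u}\,f^w_{t,I}(y\circ\iota).$$
Call $u$ *good* if all the functions $g^u_{t,I}$ are flat.

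*Most vertices are good.* The component of $f(y\circ\iota)$ at $S\subseteq[m]$ is the sum of $f_{S'}(y\circ\iota)$ over all $S'$ with $\pi(S')=S$. Such sets have $|S'|\le2|S|$. Convexity therefore gives
$$\mathrm{Inf}_a^{\le d}(g^u_{t,I})\le\mathbb E_{(w,\pi)\mid u}\sum_{b\in\pi^{-1}(a)}\mathrm{Inf}_b^{\le2d}(f^w_{t,I}).\tag{5}$$

For each $w$, list the labels $b$ such that $\mathrm{Inf}_b^{\le2d}(f^w_{t,I})\ge\tau/4$ for some $t,I$. The list has at most $16h\ell d/\tau$ entries. Label $w$ with a random entry, or arbitrarily if the list is empty. If $u$ is not good, label it with an $a$ for which the left side of (5) exceeds $\tau$ for some $t,I$.

The sum in (5) is at most 2, so for such $u$ it is at least $\tau/2$ with probability at least $\tau/4$. In that event, the list of $w$ meets $\pi^{-1}(a)$. Hence
$$\delta\ge\Pr[u\text{ is not good}]\cdot\frac\tau4\cdot\frac\tau{16h\ell d},$$
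and $u$ is good with probability at least $1-h^{-2}$.

*A good vertex serves about one level.* Fix a good $u$. Let $P_j$ be the probability that the constraint is satisfied, given $u$ and $j$. We show that
$$\sum_{j=1}^hP_j\le1+O(1/k).\tag{6}$$
This bounds the value by $h^{-2}+(1+O(1/k))/h$, as required.

We compare with an experiment that does not depend on $j$. Let $Z_1,\dots,Z_\ell$ be independent, with $Z_t$ distributed as $\lambda_t(w,z)$, where $w$ is drawn conditioned on $u$ and $z\sim\nu^M$. Put
$$Z=\max_tZ_t,\qquad A_j=\sum_t\Pr[Z_t>j],\qquad \Delta_j=A_{j-1}-A_j .$$
The sequence $A_j$ is non-increasing.

Fix $j$. Given $\theta^1,\dots,\theta^k$, the values $\lambda_t(x_t)$ are independent. They equal $j$ and exceed $j$ with respective probabilities
$$\alpha_t=\frac1k\sum_s\mathsf T_jg^u_{t,\{j\}}(\theta^s),\qquad \omega_t=\frac1k\sum_s\mathsf T_jg^u_{t,(j,\infty)}(\theta^s).$$
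The means of these probabilities are $\bar\alpha_t=\Pr[Z_t=j]$ and $\bar\omega_t=\Pr[Z_t>j]$. By Lemma 4,
$$\mathbb E\sum_t|\alpha_t-\bar\alpha_t|\le\zeta\Delta_j+\ell\xi,\qquad \mathbb E\sum_t|\omega_t-\bar\omega_t|\le\zeta A_j+\ell\xi.\tag{7}$$
We will use the fact that two products of numbers in $[0,1]$ differ by at most the sum of the absolute differences of their factors. There are three cases.

• *Case 1: $A_{j-1}\le4k$.* Splitting according to the first position with value $j$, we have
$$P_j=\mathbb E\sum_t\alpha_t\Pi_t,\qquad \Pi_t=\prod_{t'<t}(1-\alpha_{t'}-\omega_{t'})\prod_{t'>t}(1-\omega_{t'}).$$
Likewise $\Pr[Z=j]=\sum_t\bar\alpha_t\bar\Pi_t$, where $\bar\Pi_t$ is formed from the means. By (7), $\mathbb E|\Pi_t-\bar\Pi_t|\le4k\zeta+2\ell\xi$. Since $\alpha_t\Pi_t-\bar\alpha_t\bar\Pi_t\le|\alpha_t-\bar\alpha_t|+\bar\alpha_t|\Pi_t-\bar\Pi_t|$, we get
$$P_j\le\Pr[Z=j]+\zeta\Delta_j+\ell\xi+\Delta_j(4k\zeta+2\ell\xi).$$
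The levels in this case form a final interval of $[h]$, so their $\Delta_j$ add up to at most $4k$. Their error terms add up to at most $4k\zeta+h\ell\xi+16k^2\zeta+8k\ell\xi=O(1/k)$.

• *Case 2: $A_j\le4k<A_{j-1}$.* There is at most one such level, and it lies below all levels of Case 1. By (7),
$$P_j\le\mathbb E\prod_t(1-\omega_t)\le\Pr[Z\le j]+4k\zeta+\ell\xi .$$

• *Case 3: $A_j>4k$.* Put $Y(\theta)=\sum_t\mathsf T_jg^u_{t,(j,\infty)}(\theta)$. Lemma 4 gives $\mathbb E|Y-A_j|\le\zeta A_j+\ell\xi$. By Markov's inequality, $\Pr[Y<A_j/2]\le1/4$ for large $h$. Since the $\theta^s$ are independent,
$$P_j\le\mathbb E\,e^{-\sum_t\omega_t}=\big(\mathbb E\,e^{-Y/k}\big)^k\le(1/4+e^{-2})^k\le2^{-k}\le h^{-2}.$$

The events concerning $Z$ in Cases 1 and 2 are disjoint, so their probabilities add up to at most 1. The levels in Case 3 contribute at most $1/h$ together. This proves (6). □

### C. From Levels to Prices

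We use the following demands, with parameters $\beta\in(0,1]$ and $v\in[1,\bar p]$:
$$D_{\beta,v}(p)=\frac{\beta+(1-\beta)\min\{p/v,\ v/p\}}p,\qquad 0<p\le\bar p.\tag{8}$$
This function is continuous and strictly decreasing, and it is unbounded near 0. Extend it linearly so that it reaches 0 at $2\bar p$. It is then the demand of the utility $\int_0^xD_{\beta,v}^{-1}$, which is increasing, strictly concave and differentiable. For fixed $\beta$, these demands satisfy Assumption 1 with $D(p)=1/p$, $\underline\beta=\beta$ and $\bar\beta=1$.

**Theorem 3.** *Fix a sufficiently large $\bar p$ and any $\kappa_0\in[1,\infty]$. Unless P = NP, no polynomial-time scheme for General Revenue Maximization has approximation ratio below $(1-o(1))\Phi(\kappa_0,H)$, where the $o(1)$ term does not depend on $\kappa_0$. This holds even if the demands are given explicitly, Assumption 1 holds with $\bar\beta/\underline\beta\le\kappa_0$, and all routes are shortest paths in a series-parallel network.*

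*Proof.* With $k$ and $\ell$ depending on $h$ as above, let $B=2\ell k^2$. Choose the largest $h$ with $B^{h-1}\le\bar p$. Since $\ln B=\ln h+O(\ln\ln h)$, we have $h=(1+o(1))H$. Put $v_s=B^{s-1}$ for every integer $s$. Choose a rational $\beta\in(0,1]$ with $1/\kappa_0\le\beta\le1/\kappa_0+h^{-2}$.

Take an instance from Lemma 5 with $n$ constraints, and let $N_0=h^2n$. The network has nodes $z_0,\dots,z_\ell$. For each $t\in[\ell]$ and $x\in X$, it also has a node $(t,x)$ linked to $z_{t-1}$ and $z_t$. A constraint $(j;x_1,\dots,x_\ell)$ of probability $\rho$ gives $\lfloor\rho N_0\rfloor$ users. Each of them has demand $D_{\beta,v_j}$ and the $2\ell$-link route
$$z_0,\ (1,x_1),\ z_1,\ \dots,\ (\ell,x_\ell),\ z_\ell .$$

• *YES case.* Give both links at $(t,x)$ the price $v_{\max\{1,\lambda_t(x)\}}$. Charge each user the largest link price on her route. A user whose constraint is satisfied pays $v_j$ and yields revenue 1. Thus
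$$OPT\ge(1-O(1/k))N_0-n=(1-O(1/k))N_0 .$$

• *NO case.* Take any feasible prices. Let $\lambda_t(x)$ be the integer $s$ such that the larger of the two link prices at $(t,x)$ lies in $(kv_{s-1},kv_s]$. If user $i$ has $\max_t\lambda_t(x_t)=s$, then (2) gives
$$kv_{s-1}<p_i\le2\ell kv_s=v_{s+1}/k .$$
Hence $\min\{p_i/v_j,\ v_j/p_i\}$ is at most 1 if $s=j$, and at most $1/k$ if $|s-j|=1$. In all other cases it is at most $1/(kB)\le1/(kh)$.

Apply the NO guarantee to each of $\lambda$, $\lambda+1$ and $\lambda-1$. The revenue is at most
$$N_0\Big(\beta+(1-\beta)\frac{1+O(1/k)}h\Big)\le\frac{(1+O(1/k))N_0}{\Phi(\kappa_0,h)} .$$
Here we used $\beta+(1-\beta)/h\le1/\Phi(\kappa_0,h)+h^{-2}$ and $\Phi(\kappa_0,h)\le h$.

The gap between the two cases is at least $(1-O(1/k))\Phi(\kappa_0,h)$. By (3), this is at least $(1-o(1))\Phi(\kappa_0,H)$. □

Taking $\epsilon=1/\ln\bar p$ in Theorem 2, we conclude that the approximation threshold is $(1+o(1))\Phi(\kappa,H)$, unless P = NP. For fixed finite $\kappa$, it tends to $\kappa$ as $\bar p\to\infty$.

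Uniform pricing alone does not reach this threshold. Take $n=\lfloor\log_2\bar p\rfloor+1$ users on disjoint links, with demands $D_{\beta,2^{j-1}}$ for $j\in[n]$. Then $OPT=n$, while every uniform price earns at most $\beta n+4$. The ratio is $\Omega(\min\{1/\beta,\ln\bar p\})$.

## VI. Extensions to Multiple Time Slots and Sub-Path Envy-Freeness

Suppose that there are $T$ time slots, and that user $i$ needs her route during the slots $t_i^1,\dots,t_i^2$. We price link–slot pairs, and impose (2) with $r_i$ replaced by $r_i\times\{t_i^1,\dots,t_i^2\}$. Section IV never uses the fact that a route is a path. So Theorems 1 and 2 hold with $|E|T$ in place of $|E|$, and no bound on the lengths of the time intervals is needed.

Constraint (2) allows two users on the same route to pay different prices, and window pricing uses this freedom. A provider may prefer the stronger notion of envy-freeness discussed in [1]:
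$$p_i\le p_j\qquad\text{whenever }r_i\subseteq r_j.\tag{9}$$

**Theorem 4.** *Add (9) to the constraints of General Revenue Maximization. The resulting problem has a deterministic polynomial-time scheme with information complexity $NK$ and approximation ratio $(1+\epsilon)\min\{\kappa,(1+o(1))H\}$. Theorem 3 also holds for this problem.*

*Proof.* Let $(p_e^*,p_i^*)$ now be optimal for the restricted problem. Uniform and isolation pricing satisfy (9). Theorem 1 and Lemma 3 use only that the optimal solution satisfies (2), so they remain valid.

In Step 2 of window pricing, choose the prices of the long users in $\mathcal P_s$ jointly, to maximize revenue subject to (9). Constraints involving a short user hold automatically, because she pays $\min\mathcal P_s$ and a long route cannot be contained in a short one.

This optimization is a maximum-weight closure problem, which is solved by one minimum cut [22]. For each long user $i$ and each $q\in\mathcal P_s$ other than the smallest, create an element $(i,q)$ meaning $p_i\ge q$. Its weight is $R_i(q)-R_i(q^-)$, where $q^-$ is the preceding price. Selecting $(i,q)$ forces $(i,q^-)$, if that element exists, and forces $(j,q)$ whenever $r_i\subseteq r_j$.

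Moving each $\hat p_i^*$ to the nearest point of $\mathcal P_s$ preserves (9), and leaves unchanged the prices already in $\mathcal P_s$. So the revenues of the windows add up to at least $OPT_{\rm long}/(1+\epsilon)$. The ratio is therefore $(1+\epsilon)\min\{\kappa,4L+J\}$, and we choose $L$ as in Theorem 2.

Finally, the YES prices in Theorem 3 satisfy (9), and additional constraints cannot raise the NO revenue. □

By (3), the upper and lower bounds for this stricter problem differ by a factor of at most $(1+\epsilon)(2+o(1))$. They match asymptotically when $\kappa=\infty$.

## VII. Conclusion and Future Work

We have shown that, for fixed routes in uncapacitated networks, revenue maximization under the relaxed price constraint has approximation threshold $(1+o(1))\kappa H/(\kappa+H-1)$, unless P = NP. A deterministic scheme attains it using only quotes from a geometric grid. For regular users, the dependence on $\kappa$ is at most logarithmic.

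Our scheme does not enforce subadditivity over multi-link pieces of a route, and we do not know whether the factor $\ln\ln\bar p$ can still be saved under that requirement. The threshold in the presence of link capacities is also open.

## References

[1] Z. Zheng, R. Srikant, and G. Chen, "Pricing for revenue maximization in inter-datacenter networks," in *INFOCOM*, 2018.

[2] V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, and F. McSherry, "On profit-maximizing envy-free pricing," in *SODA*, 2005.

[3] M.-F. Balcan, A. Blum, and Y. Mansour, "Item pricing for revenue maximization," in *EC*, 2008.

[4] G. Gallego and G. Berbeglia, "Bounds and heuristics for multi-product personalized pricing," arXiv:2102.03038, 2021.

[5] S. Chawla, S. Deep, P. Koutris, and Y. Teng, "Revenue maximization for query pricing," arXiv:1909.00845, 2019.

[6] D. Bergemann, F. Castro, and G. Weintraub, "Third-degree price discrimination versus uniform pricing," arXiv:1912.05164, 2019.

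[7] M.-F. Balcan and A. Blum, "Approximation algorithms and online mechanisms for item pricing," *Theory of Computing*, vol. 3, pp. 179–195, 2007.

[8] I. Gamzu and D. Segev, "A sublogarithmic approximation for tollbooth pricing on trees," *Mathematics of Operations Research*, 2017.

[9] P. Chalermsook, J. Chuzhoy, S. Kannan, and S. Khanna, "Improved hardness results for profit maximization pricing problems with unlimited supply," in *APPROX*, 2012.

[10] P. Chalermsook, B. Laekhanukit, and D. Nanongkai, "Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses," in *FOCS*, 2013.

[11] E. Lee, "Hardness of graph pricing through generalized Max-Dicut," in *STOC*, 2015.

[12] A. Fiat and A. Wingarten, "Envy, multi envy, and revenue maximization," arXiv:0909.4569, 2009.

[13] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM Journal on Computing*, 2007.

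[14] I. Dinur, E. Mossel, and O. Regev, "Conditional hardness for approximate coloring," *SIAM Journal on Computing*, 2009.

[15] E. Mossel, "Gaussian bounds for noise correlation of functions," *Geometric and Functional Analysis*, 2010.

[16] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *Journal of Computer and System Sciences*, 1979.

[17] S. Khot, D. Minzer, and M. Safra, "On independent sets, 2-to-2 games, and Grassmann graphs," in *STOC*, 2017.

[18] I. Dinur, S. Khot, G. Kindler, D. Minzer, and M. Safra, "Towards a proof of the 2-to-1 games conjecture?" and "On non-optimally expanding sets in Grassmann graphs," in *STOC*, 2018.

[19] S. Khot, D. Minzer, and M. Safra, "Pseudorandom sets in Grassmann graph have near-perfect expansion," *Annals of Mathematics*, 2023.

[20] Karthik C. S. and D. Minzer, "Improved multilayered PCPs and hypergraph vertex cover," arXiv:2609.06775, 2026.

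[21] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Annals of Mathematics*, 2010; arXiv:math/0503503.

[22] J.-C. Picard, "Maximal closure of a graph and applications to combinatorial problems," *Management Science*, 1976.
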